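# Implicit Regularization for Every Semialgebraic Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, the classifier selected by gradient flow on a linear network depends on the architecture. For a few architectures it is known to maximize the margin in a norm such as $\ell_2$ or $\ell_1$. We determine all norms that can arise in this way. A norm is the implicit bias of some homogeneous linear network if and only if it is semialgebraic, and three layers always suffice. For each such norm we construct one network and one initialization from which unregularized gradient flow converges in direction to an exact, global maximizer of the margin on every separable dataset. The norm need not be smooth, and convergence of the loss is proved rather than assumed. In particular, for $1<p<\infty$ the $\ell_p$ norm is an implicit bias exactly when $p$ is rational, and three layers are necessary unless $p=2$.

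## 1 Introduction

**Motivation.** A separable dataset admits many linear classifiers, and the right choice among them depends on the task. Maximizing the margin in a norm gives the best robustness to input perturbations in the dual norm. Structured norms express prior knowledge about groups, orderings or spectra. Gradient flow makes such a choice without any penalty, according to how the predictor is parameterized. It is therefore natural to ask how much control the architecture gives over this choice.

| | Model | Training | Norms obtained |
|---|---|---|---|
| Soudry et al. (2018) | linear predictor | gradient descent | $\ell_2$ |
| Gunasekar et al. (2018b), Yun et al. (2021) | linear networks | gradient descent or flow | $\ell_2$; stationarity for $\ell_{2/L}$ in a fixed basis |
| Dai et al. (2021) | linear networks | global minimum with weight decay | several explicit families |
| Li et al. (2022) | smooth map on a submanifold | gradient flow on the submanifold | mirror potentials |
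| This paper | three-layer linear networks | gradient flow | exactly the semialgebraic norms |

*Table 1: Regularizers obtained from a choice of parameterization.*

**Background.** Fully connected linear networks maximize the $\ell_2$ margin. Diagonal and convolutional networks of depth $L$ are tied to $\ell_{2/L}$ in a suitable basis (Gunasekar et al., 2018b; Yun et al., 2021). For a general homogeneous network, once the loss is small, the parameters converge in direction to a stationary point of a margin problem (Lyu & Li, 2020; Ji & Telgarsky, 2020). That point need not be even locally optimal (Vardi et al., 2022).

Other norms have been reached by leaving this setting. One can replace gradient descent with steepest or mirror descent (Gunasekar et al., 2018a; Sun et al., 2022; Pesme et al., 2024). One can use entrywise maps such as fractional powers (Chou et al., 2023), or realize a mirror flow on a curved parameter space through Nash's embedding theorem (Li et al., 2022). One can also add weight decay and study the minimizers (Dai et al., 2021; Kolb et al., 2023). None of these results answers the following question.

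> For which norms is there a linear network on which ordinary gradient flow always finds the maximum-margin classifier?

**Our contributions.** The answer is the class of semialgebraic norms, whose unit balls are described by finitely many polynomial inequalities.

- Every semialgebraic norm is the implicit bias of a three-layer linear tensor network (Theorem 2). The network and its initialization do not depend on the data, the initial predictor is zero, and the initial scale is arbitrary.
- No other norm is the implicit bias of a homogeneous linear network of any depth (Theorem 1).
- Depth three is optimal, already for $\ell_p$ norms (Corollary 1).

The class contains the $\ell_p$, mixed $\ell_{p,q}$ and Schatten norms with rational exponents. It also contains overlapping group norms, sorted $\ell_1$ norms, and the matrix and tensor nuclear norms.

**Our techniques.** The main difficulty is at the singular points of the unit ball, where a smooth parameterization degenerates and the flow can stall. We use two interacting blocks.

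The *carrier* ranges over the unit ball. The *probe* adds a free direction multiplied by a high power of a shared magnitude. An approximate balancing law shows that the probe cannot vanish while the margin is suboptimal. While it is nonzero, the probe switches on a barrier that keeps the carrier away from the boundary. A carrier that is stationary in the interior is so close to optimal that the probe must shrink. The only possible limit is thus a vanished probe and an optimal carrier.

Shared-magnitude blocks and their balancing law are used by Li et al. (2023) for group sparsity, building on Du et al. (2018). The use of a vanishing unit to certify global optimality appears in Haeffele & Vidal (2017) and Chizat & Bach (2020). Our barrier estimate is the usual duality-gap bound of interior-point methods.

**A remark on scope.** The networks are large and specially designed, and the initialization lies on an invariant submanifold. The result identifies which implicit biases are possible. It does not give a practical training method.

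## 2 Setup

**Notation.** We write $|\cdot|$ for the Euclidean norm. Throughout, $N$ is a norm on $\mathbb R^d$ with $d\ge2$, $B$ is its closed unit ball, and $N^*$ is its dual. A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities, and a function is semialgebraic if its graph is. A *Nash* function or manifold is one that is both analytic and semialgebraic.

**Observation model.** We absorb the labels into the inputs, so a dataset is a list $x_1,\dots,x_n\in\mathbb R^d$. Put
$$\gamma(w)=\min_i\langle x_i,w\rangle,\qquad \gamma^\star=\max_{w\in B}\gamma(w).$$
The dataset is *separable* if $\gamma^\star>0$. We denote a maximizer by $w^\star$.

**Reparameterization.** A *linear network of depth $L\ge1$* is a homogeneous polynomial map $F:\mathbb R^D\to\mathbb R^d$ of degree $L$, with predictor $w=F(\theta)$. This covers every product of $L$ weight matrices whose entries are linear in $\theta$, with any sparsity pattern or weight sharing.

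A *three-layer tensor network* (Yun et al., 2021) is the special case $w=\mathcal T(\theta_1,\theta_2,\theta_3)$ with $\mathcal T$ trilinear. Its first layer maps $x$ to the matrix $\langle x,\mathcal T(\theta_1,\cdot,\cdot)\rangle$. The next two layers contract this matrix with $\theta_2$ and $\theta_3$.

**Gradient dynamics.** Let $\ell$ be the exponential or logistic loss, and let $\mathcal L(\theta)=\sum_i\ell(\langle x_i,F(\theta)\rangle)$. Gradient flow exists for all time and can be written as
$$\dot\theta=\Lambda\,DF(\theta)^\top c,\qquad \Lambda=\sum_i|\ell'(\langle x_i,w\rangle)|,\qquad c=\frac1\Lambda\sum_i|\ell'(\langle x_i,w\rangle)|\,x_i .$$
Since $c$ is a convex combination of the data, it is bounded and satisfies
$$\langle c,w^\star\rangle\ge\gamma^\star. \tag{1}$$
We write $r=|\theta|$ and $\hat\theta=\theta/r$.

**Definition 1.** A network together with an initialization has *implicit bias $N$* if, on every separable dataset, $\mathcal L\to0$ and $w(t)/N(w(t))$ converges to a maximizer of $\gamma$ over $B$.

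## 3 Analysis of Limit Directions

### 3.1 First Attempt: Stationarity

The following lemma collects what the general theory provides. Its first assertion is due to Lyu & Li (2020) and Ji & Telgarsky (2020, Theorem 3.1).

**Lemma 1.** *Suppose $\mathcal L<\ell(0)$ at some time. Then $\mathcal L\to0$, $r\to\infty$, the curve $\hat\theta$ has finite length, and its limit $\bar\theta$ satisfies $\bar\gamma:=\gamma(F(\bar\theta))>0$. Moreover, $\langle c,F(\hat\theta)\rangle\to\bar\gamma$, and $\bar\theta$ is a critical point of $\langle\bar c,F\rangle$ on the unit sphere for some $\bar c\in\operatorname{conv}\{x_i\}$.*

One might choose $F$ to map the unit sphere onto $B$ and hope to deduce optimality from Lemma 1. This fails at corners. Suppose the normal cone of $B$ at $F(\bar\theta)$ has nonempty interior. Then $\bar\theta$ is critical for an open set of vectors $c$, and hence for every $c$. Stationarity says nothing about optimality at such a point, so Section 4 must control how the flow approaches it.

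### 3.2 Stationarity Restricts the Norm

Lemma 1 does suffice for the negative half of the characterization.

**Theorem 1.** *If a linear network of any depth has implicit bias $N$, then $N$ is semialgebraic. This remains true if the initialization may depend on the dataset.*

**Corollary 1.** *Let $1<p<\infty$. If $p$ is irrational, no linear network has implicit bias $\ell_p$. If $p\neq2$, no linear network of depth at most two has implicit bias $\ell_p$.*

The proofs are in Appendix B.

## 4 Gradient Flow with a Carrier and a Probe

Fix a semialgebraic norm $N$. The lemmas in Sections 4.1 and 4.2 are proved in Appendix C, and the results in Section 4.3 are proved in Appendix D.

### 4.1 From Manifolds to Three Layers

Give the cube $(-2,2)^\nu$ the metric
$$g=\sum_j\frac{d\xi_j^2}{1-\xi_j^2/4},\qquad\text{with inverse}\qquad \Sigma(\xi)=\operatorname{diag}(1-\xi_j^2/4).$$
A cubic network can reproduce the $g$-gradient flow of a polynomial map of any degree.

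**Lemma 2.** *Let $G:\mathbb R^\nu\to\mathbb R^d$ be polynomial and let $\xi^0\in(-2,2)^\nu$. There are a network $F$ of depth three, a unit vector $\theta_0$ and a constant $\kappa>0$ with the following property. For every dataset and every $\alpha>0$, the flow from $\alpha\theta_0$ satisfies $F(\hat\theta)=G(\xi)$, where $\xi$ starts at $\xi^0$ and*
$$\xi'=\Sigma(\xi)\nabla V,\qquad(\log r)'=\tfrac{3\kappa}4V,\qquad \mathcal L'=-\Lambda r^3\left(\tfrac{9\kappa}4V^2+|\xi'|_g^2\right).\tag{2}$$
*Here $V=\langle c,G(\xi)\rangle$, its gradient is taken with $c$ fixed, and primes refer to the clock $ds=4\Lambda r\,dt/\kappa$. If $\hat\theta$ has finite length, so does $\xi$.*

**Definition 2.** A function on a submanifold $Z$ of the cube is *admissible* if it is the restriction of a polynomial $f$ for which $\Sigma\nabla f$ is tangent to $Z$.

Admissible functions form an algebra. An admissible function of one factor is admissible on a product manifold. If the components of $G$ are admissible and we use these polynomial extensions, then (2) restricts to the gradient flow of $V$ on $(Z,g)$:
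$$g(\xi',X)=dV(X)\quad\text{for every tangent vector }X\text{ of }Z.\tag{3}$$

**Lemma 3.** *Let $P$ be a polynomial map that vanishes on $Z$ and whose Jacobian $J$ has rank $k=\operatorname{codim}Z$ on $Z$. Let $\Delta$ be the sum of the $k\times k$ principal minors of $J\Sigma J^\top$. Then $\Delta>0$ on $Z$, and $\Delta^2h$ is admissible for every polynomial $h$.*

### 4.2 The Construction

Both blocks are built from a single smoothing of the norm.

**Lemma 4.** *There are a constant $C$ and a Nash function $H$ on $(0,\infty)\times\mathbb R^d$ such that*
$$N(z)+\eta\le H(\eta,z)\le N(z)+C\eta,\qquad 1\le\partial_\eta H\le C,$$
$$N^*(\nabla_zH)\le1+\eta,\qquad |H-\langle\nabla_zH,z\rangle|\le C\eta .$$
*There is also a Nash function $\omega:\operatorname{int}B\to(0,1]$ that tends to $0$ at $\partial B$ and satisfies*
$$-\langle\nabla\omega(v),\tilde v-v\rangle\le C\omega(v)\qquad(v\in\operatorname{int}B,\ \tilde v\in B).\tag{4}$$

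**The carrier.** Resolution of singularities turns $B$ into a manifold with corners on which $\omega$ is a monomial times a positive function.

**Lemma 5.** *There exist*

- *an open subset $Y$ of a nonsingular real algebraic set of dimension $d$,*
- *an open set $U\subset Y$ with compact closure $\bar U\subset Y$, on which all coordinates lie in $[-1,1]$,*
- *polynomial maps $v:Y\to\mathbb R^d$ and $\beta,f_1,\dots,f_k:Y\to\mathbb R$,*
- *integers $m_j\ge1$ and an even integer $Q>2\sum_jm_j$,*

*with the following properties.*

1. *The map $v$ is a diffeomorphism from $U$ onto $\operatorname{int}B$.*
2. *We have $0<f_j\le1$ on $U$, and some $f_j$ vanishes at each point of $\bar U\setminus U$. At every point of $Y$, the $f_j$ that vanish have independent differentials.*
3. *We have $\beta>0$ on $Y$, and $\omega(v)^{2/Q}=\beta\prod_jf_j^{2m_j/Q}$ on $U$.*

Inside the cube, define
$$Z_1=\{(y,\rho):y\in Y,\ \rho_j^Q=f_j(y)\text{ for all }j\},\qquad b=\beta\prod_j\rho_j^{2m_j}.$$
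Let $Z_1^+$ be the part where $y\in U$ and all $\rho_j>0$. On $Z_1^+$, the map $v$ is a chart and the barrier is $b=\omega(v)^{2/Q}\le1$.

By property 2, Lemma 3 applies to $Z_1$. The resulting polynomial $\Delta_1$ is even in each $\rho_j$. By the Stone–Weierstrass theorem, there is a polynomial multiple $\delta$ of $\Delta_1^2$, also even in each $\rho_j$, with $0.9\le\delta\le1.1$ on the closure of $Z_1^+$.

We add one coordinate $\xi_0\in(-2,2)$ and define the *gate*
$$\tau=1+\xi_0/10,\qquad\chi=\tau\delta(2-\tau\delta)=1-(1-\tau\delta)^2\in[\tfrac12,1].$$
The gate supplies the factor $\Delta_1^2$ required by Lemma 3. Training will drive it to $1$.

**The probe.** Let $(u,z,\zeta)\in\mathbb R\times\mathbb R^d\times\mathbb R$ lie on the unit sphere, and put $\eta=u^2+|z|^2$.

**Lemma 6.** *There are a smooth vector function $\psi(\eta,z)$ and a smooth positive function $\Delta(\eta,z)$ on $\{0<\eta\le1,\ |z|^2\le\eta\}$ with these properties.*

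1. *We have $|\psi|\le1$ and $D\psi=O(\eta)$. The function $\log\Delta$ and its first partial derivatives are bounded.*
2. *For every large integer $K$, the products of $\eta^K\Delta^2$ with $z_1,\dots,z_d$, with $\eta$, and with $H(\eta,z)$ are admissible on*
$$Z_2=\{(u,z,\zeta,\psi(\eta,z)):\eta+\zeta^2=1,\ \eta>0\}.$$

**The model.** On $Z=Z_1\times Z_2\times(-2,2)$, put $a=T\eta^K\Delta^2$ and
$$\boxed{\;G=\chi\,E\,(v+az),\qquad E=\Big(1-\frac{aH(\eta,z)}M\Big)^{M}(1+\varepsilon a\eta\,b).\;}\tag{5}$$
The constants $T,M,K,\varepsilon$ are fixed in Appendix D and depend only on $N$. The first factor of $E$ charges the probe slightly more than the norm of its contribution $az$. The second factor rewards the carrier for staying in the interior while the probe is nonzero.

After expansion, each term of $G$ is a product of three factors: a polynomial in $\tau$, a polynomial multiple of $\delta$ on $Z_1$, and a polynomial in $az$, $a\eta$ and $aH$. Hence $G$ is admissible.

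We apply Lemma 2 to its polynomial extension. The initial point $\xi^0$ is given by the point of $Z_1^+$ with $v=0$, together with $z=0$, $u=\zeta=1/\sqrt2$ and $\xi_0=0$. Note that $G(\xi^0)=0$.

### 4.3 Convergence

Fix a separable dataset and write $\pi=\langle c,v+az\rangle$, so that $V=\chi E\pi$.

**Lemma 7.** *The trajectory stays in $Z$, with $(y,\rho)\in Z_1^+$ and $u,\zeta>0$.*

The next lemma says that the probe detects any fixed gap in the margin, however small.

**Lemma 8.** *Suppose $s\to\infty$ and $\eta\to0$. Then for every $\gamma_0<\gamma^\star$, the set $\{s:|\pi|>\gamma_0\}$ has infinite measure.*

We use Lemma 8 twice: first to leave the early phase of training, and then to identify the limit.

**Lemma 9.** *The loss falls below $\ell(0)$ in finite time.*

**Lemma 10.** *We have $s\to\infty$, $\chi\to1$ and $\eta\to0$.*

**Theorem 2.** *For every semialgebraic norm $N$, there are a three-layer tensor network $\mathcal T$ and a vector $\theta_0$ with $\mathcal T(\theta_0,\theta_0,\theta_0)=0$ such that the following holds. For every $\alpha>0$, the network initialized at $\theta_1=\theta_2=\theta_3=\alpha\theta_0$ has implicit bias $N$, under both the exponential and the logistic loss.*

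Theorems 1 and 2 together give the characterization. With Corollary 1, they show that the least depth with implicit bias $\ell_p$ is exactly three for every rational $p\in(1,\infty)\setminus\{2\}$.

## 5 Discussion

Semialgebraicity is the only restriction on the norm whose margin a homogeneous linear network maximizes, and depth beyond three adds no further norms. We have not bounded the size of the network or the rate of convergence. We also do not claim that the conclusion survives a generic perturbation of the initialization or a finite step size. It would be interesting to know which norms can be obtained under those further requirements.

## References

- Bochnak, Coste, Roy (1998). *Real Algebraic Geometry.* Springer.
- Chizat, Bach (2020). Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. COLT.
- Chou, Maly, Stöger (2023). How to induce regularization in linear models: a guide to reparametrizing gradient flow. arXiv:2308.04921.
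- Dai, Karzand, Srebro (2021). Representation costs of linear neural networks: analysis and design. NeurIPS.
- Du, Hu, Lee (2018). Algorithmic regularization in learning deep homogeneous models. NeurIPS.
- Gunasekar, Lee, Soudry, Srebro (2018a). Characterizing implicit bias in terms of optimization geometry. ICML.
- Gunasekar, Lee, Soudry, Srebro (2018b). Implicit bias of gradient descent on linear convolutional networks. NeurIPS.
- Haeffele, Vidal (2017). Global optimality in neural network training. CVPR.
- Hironaka (1964). Resolution of singularities of an algebraic variety over a field of characteristic zero. Ann. Math. 79.
- Ji, Telgarsky (2020). Directional convergence and alignment in deep learning. NeurIPS.
- Kolb, Müller, Bischl, Rügamer (2023). Smoothing the edges. arXiv:2307.03571.
- Li, Nguyen, Hegde, Wong (2023). Implicit regularization for group sparsity. ICLR.
- Li, Wang, Lee, Arora (2022). Implicit bias of gradient descent on reparametrized models. NeurIPS.
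- Lyu, Li (2020). Gradient descent maximizes the margin of homogeneous neural networks. ICLR.
- Pesme, Dragomir, Flammarion (2024). Implicit bias of mirror flow on separable data. NeurIPS.
- Shiota (1986). Approximation theorems for Nash mappings and Nash manifolds. Trans. AMS 293.
- Soudry, Hoffer, Nacson, Gunasekar, Srebro (2018). The implicit bias of gradient descent on separable data. JMLR.
- Sun, Ahn, Thrampoulidis, Azizan (2022). Mirror descent maximizes generalized margin and can be implemented efficiently. NeurIPS.
- Vardi, Shamir, Srebro (2022). On margin maximization in linear and ReLU networks. NeurIPS.
- Yun, Krishnan, Mobahi (2021). A unifying view on implicit bias in training linear neural networks. ICLR.

## A Tools from Real Algebraic Geometry

We use standard properties of semialgebraic sets (Bochnak et al., 1998): closure under projection, existence of sections and stratifications, the bound $\dim(\bar S\setminus S)<\dim S$, and Puiseux expansions in one variable. We also use three deeper theorems.

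**Approximation** (Efroymson; Shiota, 1986). Let $h$ be a $C^1$ semialgebraic function on an open semialgebraic set, and let $e$ be a positive continuous semialgebraic function there. Then some Nash function $\tilde h$ satisfies $|\tilde h-h|+|\nabla\tilde h-\nabla h|\le e$.

**Artin–Mazur** (Bochnak et al., 1998, Theorem 8.4.4). Let $h$ be a Nash map on a connected Nash submanifold of Euclidean space. There is a Nash map $\varphi$ on that submanifold whose graph is an open subset of a nonsingular irreducible real algebraic set, and such that $h(y)$ is a polynomial in $(y,\varphi(y))$.

**Resolution** (Hironaka, 1964). Let $X$ be an integral variety over $\mathbb R$, and let $\omega\neq0$ be a regular function on it. There is a projective birational morphism from a smooth variety to $X$ that is an isomorphism over the smooth points where $\omega\ne0$, and on which the zero divisor of $\omega$ has simple normal crossings.

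## B Proofs for Section 3

**Proof of Lemma 1.** Only the last sentence needs proof. Since $r\to\infty$ and $\bar\gamma>0$, the weights defining $c$ concentrate on the indices that attain $\gamma(F(\bar\theta))$. Hence $\langle c,F(\hat\theta)\rangle\to\bar\gamma$.

Use the clock $ds=\Lambda r^{L-2}dt$. Then $\hat\theta'$ is the spherical gradient of $\langle c,F\rangle$, and $(\log r)'$ is bounded, so $s\to\infty$. Let $\bar c$ be a limit point of the time averages of $c$. The spherical gradient is linear in $c$ and continuous in $\hat\theta$, and its time average tends to zero. It therefore vanishes at $(\bar c,\bar\theta)$. ∎

**Proof of Theorem 1.** Let $\mathcal C$ be the semialgebraic set of pairs of unit vectors $(c,\theta)$ such that $\langle c,F(\theta)\rangle>0$ and $\theta$ is critical for $\langle c,F\rangle$ on the sphere. Along every $C^1$ curve in $\mathcal C$, the predictor $w=F(\theta)$ satisfies
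$$\langle c,dw\rangle=0.\tag{6}$$

Stratify $\{(c,F(\theta)):(c,\theta)\in\mathcal C\}$ so that each stratum has a $C^1$ lift to $\mathcal C$. By (6), each stratum is an integral manifold of the contact form $\langle c,dw\rangle$ on $S^{d-1}\times\mathbb R^d$. Its dimension is thus at most $d-1$. The same bound holds for
$$S=\{(c,F(\theta)/|F(\theta)|):(c,\theta)\in\mathcal C\}$$
and for its closure $\bar S$.

Let $\mathcal N$ be the set of pairs $(c,w/|w|)$ with $w\in\partial B$ and $c$ a unit outer normal to $B$ at $w$. The map $(c,w)\mapsto w+c$ identifies $\mathcal N$ with the boundary of the unit neighborhood of $B$. So $\mathcal N$ is a topological $(d-1)$-sphere.

We claim that $\mathcal N\subset\bar S$. Given such a pair, take a basis $e_1,\dots,e_{d-1}$ of $w^\perp$ and the dataset $\{c\pm\epsilon e_j\}$. Its margin is
$$\gamma(\tilde w)=\langle c,\tilde w\rangle-\epsilon\max_j|\langle e_j,\tilde w\rangle|,$$
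and $w$ is the unique maximizer on $B$. By Lemma 1, $(\bar c/|\bar c|,w/|w|)\in S$ for some $\bar c=c+O(\epsilon)$. Letting $\epsilon\to0$ proves the claim.

Now stratify $\bar S$ into finitely many connected manifolds, compatibly with $S$, so that each stratum in $S$ has a $C^1$ semialgebraic lift to $\mathcal C$. A stratum $\sigma$ of dimension $d-1$ lies in $S$ and is open in $\bar S$. The set $\mathcal N\cap\sigma$ is closed in $\sigma$, and it is open in $\sigma$ by invariance of domain. So $\sigma$ is either contained in $\mathcal N$ or disjoint from it. The strata of the first kind have dense union in $\mathcal N$, since the rest of $\mathcal N$ lies in strata of smaller dimension.

On such a stratum, $c/N^*(c)$ is a subgradient of $N$ at the lifted predictor $w=F(\theta)$. Along a $C^1$ curve, the locally Lipschitz function $N(w)$ therefore has derivative $\langle c,w'\rangle/N^*(c)=0$ almost everywhere. Hence $N(F(\theta))$ equals a constant $\lambda_\sigma>0$ on the stratum.

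It follows that $\partial B$ is the closure of the union of the finitely many semialgebraic sets $\{F(\theta)/\lambda_\sigma\}$. So $N$ is semialgebraic. ∎

**Proof of Corollary 1.** As $t\downarrow0$, we have $(1+t^p)^{1/p}-1\sim t^p/p$. Puiseux exponents are rational, so $\ell_p$ is not semialgebraic for irrational $p$.

Now let $L\le2$, and let $q$ be the dual exponent. The normal $c$ parameterizes $\mathcal N$. By the preceding proof, $\lambda_\sigma\|c\|_q$ is a critical value of $\langle c,F\rangle$ on the sphere for an open set of $c$. For $L\le 2$, such values are eigenvalues of a real symmetric matrix that depends linearly on $c$. (For $L=1$, use the symmetric dilation of $DF^\top c$.)

Varying one coordinate of $c$ gives an eigenvalue $h(t)=\lambda_\sigma(t^q+C_0)^{1/q}$ with $C_0>0$. Every analytic continuation of $h$ is again a root of the characteristic polynomial, so it must be real at real $t$.

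If $q$ is not an integer, continuation along a small half-circle around $0$ gives a non-real value. If $q\ge3$ is an integer, a loop around a zero of $t^q+C_0$ multiplies $h$ by $e^{2\pi i/q}$. Hence $q=2$. ∎

## C Proofs for the Construction

**Proof of Lemma 2.** Substitute $\xi_j=2\sin\phi_j$, and expand $G=\sum_\mu G_\mu e^{i\langle\mu,\phi\rangle}$. Choose an integer $R\geq 1$ with $|\mu|_\infty<R$ for every frequency that occurs. Let $\mathcal B=\{-R,\dots,R\}^\nu$, $D=|\mathcal B|$ and $\kappa=R(R+1)/3$.

The parameter space is the $D$-dimensional real Euclidean space
$$\{\theta\in\mathbb C^{\mathcal B}:\theta_{-k}=\overline{\theta_k}\},\qquad\langle\theta,\tilde\theta\rangle=\frac1D\sum_k\theta_k\tilde\theta_{-k}.$$
The map $\iota(\phi)_k=e^{i\langle k,\phi\rangle}$ embeds the torus in the unit sphere, with induced metric $\kappa|d\phi|^2$.

Fix $\mu$, and consider the triples $(k,l,m)\in\mathcal B^3$ with $k+l+m=\mu$. We claim there are real numbers $t^\mu_{klm}$ such that, for every function $f$ on $\mathcal B$,
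$$\sum t^\mu_{klm}\big(f(k)+f(l)+f(m)\big)=\frac1D\sum_k\Big(3+\frac{\langle k,\mu\rangle}\kappa\Big)f(k).\tag{7}$$

By linear algebra, it suffices to show that the right side vanishes whenever $f(k)+f(l)+f(m)=0$ on all these triples. For a coordinate vector $e$, compare the triples $(k+e,\mu-e,-k)$ and $(k,\mu,-k)$. This gives
$$f(k+e)-f(k)=f(\mu)-f(\mu-e).$$
So $f$ is affine, and the triple condition forces $f(k)=\langle h,k-\mu/3\rangle$ for some vector $h$. Since $\sum k=0$ and $D^{-1}\sum kk^\top=\kappa I$, the right side of (7) equals $-\langle h,\mu\rangle+\langle h,\mu\rangle=0$. This proves the claim.

Define the cubic map
$$F(\theta)=\operatorname{Re}\sum_\mu G_\mu\sum t^\mu_{klm}\theta_k\theta_l\theta_m.$$
Taking $f=1$ in (7) gives $\sum t^\mu_{klm}=1$, so $F\circ\iota=G$. For a direction $\tilde\theta$, taking $f(k)=\tilde\theta_ke^{-i\langle k,\phi\rangle}$ gives
$$DF(\iota)\tilde\theta=3G\,\langle\iota,\tilde\theta\rangle+\frac1\kappa\sum_j\partial_{\phi_j}G\,\langle\partial_{\phi_j}\iota,\tilde\theta\rangle .$$

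Thus $\theta=r\,\iota(\phi)$ solves the gradient flow when $\dot r=3\Lambda r^2V$ and $\dot\phi=\Lambda r\nabla_\phi V/\kappa$. Take $\theta_0=\iota(\phi^0)$ with $2\sin\phi^0=\xi^0$. Changing variables and using $\dot{\mathcal L}=-\dot r^2-\kappa r^2|\dot\phi|^2$ gives (2). The last assertion follows from $|d\xi|\le2|d\hat\theta|/\sqrt\kappa$. ∎

**Proof of Lemma 3.** On $Z$, the matrix $W=J\Sigma J^\top$ is positive semidefinite of rank $k$ and has the same range as $J$. The product of its nonzero eigenvalues is $\Delta$, so $\Delta>0$.

These eigenvalues are the roots of a polynomial of degree $k$ whose coefficients are, up to sign, sums of principal minors of $W$. Its constant term is $\pm\Delta$. Hence there is a polynomial matrix $S$ with $WS=\Delta I$ on the range of $W$.

Write $\nabla(\Delta^2h)=\Delta X$ with $X$ polynomial, and put
$$f=\Delta^2h-\langle SJ\Sigma X,P\rangle.\tag{8}$$
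On $Z$ we have $f=\Delta^2h$ and $J\Sigma\nabla f=\Delta J\Sigma X-WSJ\Sigma X=0$. Since $\ker J$ is the tangent space, $\Sigma\nabla f$ is tangent to $Z$. ∎

**Proof of Lemma 4.** Let $C_0=2+\max_{N^*(c)\le1}|c|^2$, and define
$$H_0(\eta,z)=\max_{N^*(c)\le1}\big\{\langle c,z\rangle+\eta(C_0-|c|^2)\big\}.$$
The maximizer is unique, so $H_0$ is $C^1$, and it is semialgebraic. It satisfies
$$N+2\eta\le H_0\le N+C_0\eta,\qquad 2\le\partial_\eta H_0\le C_0,$$
$$N^*(\nabla_zH_0)\le1,\qquad H_0-\langle\nabla_zH_0,z\rangle=\eta\,\partial_\eta H_0 .$$
Apply the approximation theorem with tolerance a small multiple of $\min(1,\eta)/(1+|z|)$. This gives $H$.

For $N(v)<1$, let $\omega(v)$ be the unique solution of $H(\omega,v)=1$. It is Nash by the implicit function theorem, and $0<\omega\le1-N(v)$. For $\tilde v\in B$,
$$-\langle\nabla\omega,\tilde v-v\rangle=\frac{\langle\nabla_zH,\tilde v\rangle-\langle\nabla_zH,v\rangle}{\partial_\eta H}\le(1+\omega)-(1-C\omega).$$
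Enlarging $C$ gives (4). ∎

**Proof of Lemma 5.** *Resolving $\omega$.* By Artin–Mazur, $\operatorname{int}B$ is identified with an open set of smooth real points of an integral affine variety on which $v$ and $\omega$ are polynomials. Take the closure of the graph of $(v,\omega)$ in the product of a projective space with $\mathbb A^{d+1}$, and apply resolution.

The result is a smooth variety, projective over $\mathbb A^{d+1}$, on which the divisor $\sum_jm_jE_j$ of $\omega$ has simple normal crossings. Embed it as a closed subvariety of $\mathbb P^e\times\mathbb A^{d+1}$ for some $e$, and remove the quadric where the squares of the projective coordinates sum to zero. This makes it affine without removing any real point. Call its set of real points $Y_0$.

The resolution does not alter the copy of $\operatorname{int}B$, which becomes an open set $U\subset Y_0$. Its closure is compact, because $(v,\omega)$ is proper on $Y_0$ and bounded on $U$. Since $v|_U$ is a homeomorphism onto $\operatorname{int}B$, every point of $\bar U\setminus U$ lies over $\partial B$. Hence $\omega=0$ at these points.

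*Global equations for the divisors.* Let $g_j$ be a vector of generators of the ideal of $E_j$. Locally, $g_j$ is an equation of $E_j$ times a nowhere-zero vector. The line $\mathbb Rg_j(y)$ therefore extends across $E_j$ to a Nash family of lines $L_j(y)$. The set
$$\{(y,e_1,\dots,e_k):e_j\in L_j(y),\ |e_j|=1\}$$
is a finite Nash covering of $Y_0$. On it, $f_j=\langle g_j,e_j\rangle$ is a global equation of the preimage of $E_j$.

Lift $U$ by taking $e_j=g_j/|g_j|$, and let $Y$ be the connected component containing this lift. After rescaling the $f_j$, properties 1 and 2 hold. Moreover, $\omega=\omega_0\prod_j f_j^{m_j}$ with $\omega_0$ Nash and nowhere zero. Since $\omega_0>0$ on $U$, it is positive on $Y$.

Choose $Q$ and set $\beta=\omega_0^{2/Q}$, which gives property 3. Finally, apply Artin–Mazur to $(v,\beta,f_1,\dots,f_k)$ on $Y$ and rescale the ambient coordinates. ∎

**Proof of Lemma 6.** Apply Artin–Mazur to $H$. We obtain a Nash map $\varphi(\eta,z)$ such that $H$ is a polynomial in $(\eta,z,\varphi)$. We also obtain polynomial equations $P_0(\eta,z,\varphi)=0$ whose Jacobian $J_0$ in $\varphi$ is injective along the graph.

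Append to $\varphi$ the coordinate $\varphi_0=1/\det(J_0^\top J_0)$, with the equation $\varphi_0\det(J_0^\top J_0)=1$. The enlarged Jacobian in $\varphi$ is block triangular and has a polynomial left inverse along the graph. Multiplying the equations by this inverse gives a polynomial map $P$ with $P=0$ and $D_\varphi P=I$ on the graph.

On $\{0<\eta\le1,\ |z|\le1\}$, every continuous semialgebraic function is bounded by a constant times a power of $1/\eta$. So for a large integer $e$ and a small $\epsilon_0>0$, the function $\psi=\epsilon_0\eta^e\varphi$ satisfies $|\psi|\le1$, and its derivatives of order at most two are $O(\eta)$.

The manifold $Z_2$ satisfies the equations
$$\tfrac12(\eta+\zeta^2-1)=0,\qquad\epsilon_0\eta^eP\big(\eta,z,\psi/(\epsilon_0\eta^e)\big)=0.$$
These are polynomials in the ambient coordinates and $1/\eta$. Their Jacobian on $Z_2$ is
$$J=\begin{pmatrix}(u,z^\top)&\zeta&0\\-D_{(u,z)}\psi&0&I\end{pmatrix}.$$

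Put $\Delta=\det(J\Sigma J^\top)$. The first row of $J$ has unit length, $D\psi$ is bounded, and $\Sigma\succeq\frac34I$. Hence $\Delta$ is bounded above and away from zero.

The $u$-column of $J$ is divisible by $u$. So $\Delta$ is a polynomial in $u^2=\eta-|z|^2$, $\zeta^2=1-\eta$, $z$, $\psi$ and the first derivatives of $\psi$ in $(\eta,z)$. It is therefore a function of $(\eta,z)$ with bounded first derivatives. This proves property 1.

For property 2, use formula (8) with $h$ equal to $\eta^K$ times $z_j$, $\eta$ or $H$. The result is $\eta^{K-1}$ times a polynomial in the coordinates and $1/\eta$, whose degree in $1/\eta$ is bounded independently of $K$. For large $K$ it is a polynomial. ∎

## D Analysis of the Flow

**Choice of constants.** Let $\mathcal R=u\partial_u+\langle z,\nabla_z\rangle$ be the radial vector field in the coordinates $(u,z)$. On functions of $(\eta,z)$ it acts as $2\eta\partial_\eta+\langle z,\nabla_z\rangle$. By Lemma 6,
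$$A: =\mathcal R\log a=2K+O(1),$$
with the $O(1)$ term independent of $K$ and $T$. Let $C_1$ bound the spherical gradient of $\log\Delta^2$ on the sphere $\{\eta=1\}$. Choose the constants in this order:

1. $T$ such that $T\Delta^2|c|>\sqrt{1+C_1^2}\,N^*(c)$ on $\{\eta=1\}$, for all $c\neq0$;
2. an integer $M\ge2T\sup(\Delta^2H)$;
3. $K\ge2$ large enough for Lemma 6, and such that $A\ge C+1$ everywhere;
4. $\varepsilon>0$ such that $\varepsilon\big((A+1)CaN(z)+A+2\big)<1$ everywhere.

The factor $\chi E$ is then bounded above and away from zero. From here on, implicit constants may depend on the network and the dataset.

### D.1 The Probe near Zero

Regard $V$ as a function of $(\eta,z)$, with $c$ and the other blocks fixed. Put
$$f=c-\pi\nabla_zH,$$
which is bounded. For small $\eta$ we have $a\asymp\eta^K$, $|z|\le\sqrt\eta$ and $H=O(\sqrt\eta)$. Also $\nabla_za=O(a)$ and $\partial_\eta a=a(K/\eta+O(1))$. Differentiating (5) and using $H=\langle\nabla_zH,z\rangle+O(\eta)$ gives
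$$\nabla_zV=\chi a\big(f+O(\sqrt\eta)\big),\qquad\partial_\eta V=\chi a\Big(\frac{K\langle f,z\rangle}\eta+O(1)\Big).$$

In the chart $(u,z)$, the differential of $V$ is $(2u\,\partial_\eta V,\ \nabla_zV+2z\,\partial_\eta V)$, which is $O(a)$. The metric in this chart is $I+O(\eta)$. Its mixed $(u,z)$ entries are $O(u)$, because $\zeta$ and $\psi$ depend on $u$ only through $\eta$. For $u>0$, equation (3) therefore gives
$$\frac{u'}u=\chi a\Big(\frac{2K\langle f,z\rangle}\eta+O(1)\Big),\qquad z'=\chi a\Big(f+\frac{2K\langle f,z\rangle}\eta z+O(\sqrt\eta)\Big).$$
Consequently,
$$\eta'=\chi a\big((4K+2)\langle f,z\rangle+O(\eta)\big).\tag{9}$$

Let $\lambda=K/(2K+1)<\frac12$. Subtracting $\lambda\eta'/\eta$ cancels the singular terms and yields the approximate balancing law
$$\big(\log(\eta^{-\lambda}u)\big)'=O(a),\qquad(\eta^{-\lambda}z)'=\chi a\eta^{-\lambda}\big(f+O(\sqrt\eta)\big).\tag{10}$$

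**Proof of Lemma 7.** By admissibility, the trajectory starts by moving in the stated open subset of $Z$. Consider a first exit time.

By (9), $|\eta'|=O(\eta)$, so $\eta$ cannot reach $0$. The velocity of $\xi_0$ contains the factor $1-\xi_0^2/4$, so $\xi_0$ cannot reach $\pm2$. By Lemma 5, the exit point must then be a point of $Z$ at which $u$, $\zeta$ or some $\rho_j$ vanishes.

Changing the sign of any one of these coordinates is an isometry of $Z$ that preserves $G$. Its fixed set is therefore invariant under (3), for every continuous $c(s)$. By uniqueness of solutions, this set cannot be reached from outside in finite time. ∎

**Proof of Lemma 8.** Suppose $|\pi|\le\gamma_0$ outside a set of finite measure. Outside that set, (1) and Lemma 4 give
$$\langle f,w^\star\rangle\ge\gamma^\star-\gamma_0(1+\eta).$$
For large $s$ outside that set, (10) then shows that the derivative of $\eta^{-\lambda}\langle z,w^\star\rangle$ is at least a positive constant times $a\eta^{-\lambda}$. On the exceptional set, this derivative is bounded.

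The function $\eta^{-\lambda}\langle z,w^\star\rangle$ is bounded because $\lambda<\frac12$. It follows that
$$\int a\,ds\le\int a\eta^{-\lambda}\,ds<\infty.$$
By the first equation in (10), $\eta^{-\lambda}u$ stays bounded away from zero. This contradicts $\eta^{-\lambda}u\le\eta^{1/2-\lambda}\to0$. ∎

### D.2 The Early Phase

**Proof of Lemma 9.** Suppose $\mathcal L\ge\ell(0)$ forever. Then some sample always has loss at least $\ell(0)/n$, so $\Lambda$ is bounded away from zero.

At initialization, $w=0$ and $\nabla_zV=\chi Ea\,c\neq0$. The loss therefore drops strictly below its value at $w=0$. After that, $|w|$ is bounded away from zero, and hence so is $r$. By (2), we get $s\to\infty$ and
$$\int\big(V^2+|\xi'|_g^2\big)\,ds<\infty.\tag{11}$$

We claim that $V$ and its differential along $Z_2$ cannot both vanish when $c\ne0$ and $v\in B$. If they did, then $\pi=0$, and $a\langle c,z\rangle$ would be critical on $Z_2$. There are two cases.

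- Suppose $\zeta\neq0$. Differentiating along $\mathcal R$ gives $(A+1)a\langle c,z\rangle=0$. The derivative in $z$ is then $ac\ne0$, a contradiction.
- Suppose $\zeta=0$. Then $\Delta^2\langle c,z\rangle$ is critical on the sphere $\{\eta=1\}$. The spherical gradient of $\langle c,z\rangle$ has squared length $|c|^2-\langle c,z\rangle^2$, so $|c|^2\le(1+C_1^2)\langle c,z\rangle^2$. By the choice of $T$, we get $|a\langle c,z\rangle|>N^*(c)\ge|\langle c,v\rangle|$. This contradicts $\pi=0$.

The vector $c$ ranges over a compact set that does not contain $0$. By compactness, the integrand in (11) is bounded away from zero on $\{\eta\ge\eta_1\}$, for every $\eta_1>0$. The trajectory thus spends finite time in each such set. Since $\eta'$ is bounded, $\eta\to0$.

Equation (11) also shows that $\{s:|\pi|>\gamma^\star/2\}$ has finite measure. This contradicts Lemma 8. ∎

### D.3 The Limit

**Proof of Lemma 10.** By Lemmas 9, 1 and 2, the curve $\xi$ has finite length and converges, $V\to\bar\gamma>0$, and $s\to\infty$. We denote limits by bars.

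*Step 1: the gate tends to one.* We have
$$\xi_0'=(1-\xi_0^2/4)\,\frac{V\delta(1-\tau\delta)}{5\chi}.$$
If $\bar\tau\bar\delta<1$, this forces $\xi_0\to2$, and then $\bar\tau\bar\delta\ge1.08$. If $\bar\tau\bar\delta>1$, it forces $\xi_0\to-2$, and then $\bar\tau\bar\delta\le0.88$. Both are contradictions, so $\bar\tau\bar\delta=1$.

Thus $\chi\to1$, $d\chi\to0$ and $|\bar\xi_0|<2$. Moreover, $|1-\tau\delta|=O(|\xi_0'|)$ for large $s$, so $|1-\tau\delta|$ is integrable.

For the rest of the proof, suppose $\bar\eta>0$. Put $\mu=\varepsilon a\eta$, so that $\bar\mu>0$.

*Step 2: the carrier converges to an interior point.* Suppose $I=\{j:\bar\rho_j=0\}$ is nonempty. By Lemma 5, the functions $(f_j)_{j\in I}$ extend to a chart $(f_I,\tilde y)$ of $Y$ near $\bar y$. Then $(\rho_I,\tilde y)$ is a chart of $Z_1$. In this chart, $y$ and the remaining $\rho_j$ are smooth functions of $\tilde y$ and of the powers $\rho_j^Q$, $j\in I$.

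For $j\in I$, apply (3) to $X=\partial/\partial\rho_j$. Since $\xi'$ is bounded,
$$g(\xi',X)=\frac{\rho_j'}{1-\rho_j^2/4}+O(\rho_j^{Q-1}).$$
The ingredients of $dV(X)$ are
$$Xv=O(\rho_j^{Q-1}),\qquad Xb=\frac{2m_jb}{\rho_j}+O(\rho_j^{Q-1}),\qquad X\chi=O(\rho_j|1-\tau\delta|).$$
The last estimate uses that $\delta$ is even in $\rho_j$. Since $V$ and $\mu$ have positive limits, there are constants $c_2,C_2>0$ such that, for large $s$,
$$(\log\rho_j)'\ge c_2\,b\,\rho_j^{-2}-C_2\rho_j^{Q-2}-C_2|1-\tau\delta| .$$

Let $\rho_{\min}=\min_{j\in I}\rho_j$. Then $b$ is at least a positive constant times $\rho_{\min}^{2\sum_jm_j}$, and $Q>2\sum_jm_j$. For a minimizing index, the first term therefore eventually dominates the second. So
$$(\log\rho_{\min})'\ge-C_2|1-\tau\delta|\quad\text{for almost every large }s.$$
The right side is integrable by Step 1, which contradicts $\rho_{\min}\to0$. Hence $\bar v\in\operatorname{int}B$.

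*Step 3: averaged conditions at the limit.* Let $\bar c$ be a limit point of the time averages of $c$. Since $V$ is linear in $c$, its value at $(\bar c,\bar\xi)$ is $\bar\gamma>0$.

Near the limit, $v$ is a chart of $Z_1$, so (3) gives $\nabla_vV=O(|\xi'|)$. Next, $\mathcal R\zeta=-\eta/\zeta$, and every other ambient coordinate has bounded derivative along $\mathcal R$. So (3) also gives
$$\eta^{-1}\mathcal RV=-(\log\zeta)'+O(|\xi'|).$$
Average both relations in time, using the finite length of $\xi$ and $\zeta\le1$. At $(\bar c,\bar\xi)$ we obtain
$$\nabla_vV=0,\qquad\mathcal RV\ge0.\tag{12}$$
Here $\mathcal RV$ is computed in the variables $(\eta,z)$, in which it is continuous up to $\zeta=0$.

*Step 4: these conditions are incompatible.* We work at $(\bar c,\bar\xi)$, drop the bars, and rescale $c$ by a positive factor so that $\pi=1$. Since $d\chi=0$, the first condition in (12) reads
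$$c=-\frac{\mu\nabla b}{1+\mu b}.$$
By (4) and $b=\omega^{2/Q}\le1$, we get $\langle c,\tilde v-v\rangle\le C\mu$ for all $\tilde v\in B$. Therefore
$$N^*(c)\le\langle c,v\rangle+C\mu=1-a\langle c,z\rangle+C\mu .$$
If $\langle c,z\rangle\ge0$, this gives $N^*(c)\le1+C\mu$. So, whatever the sign of $\langle c,z\rangle$,
$$\langle c,z\rangle\le(1+C\mu)N(z).\tag{13}$$

Lemma 4 gives $H\ge N(z)+\eta$ and $\mathcal RH\ge N(z)-C\eta$. Since $A\ge C+1$,
$$AH+\mathcal RH\ge(A+1)N(z)+\eta.\tag{14}$$
Differentiate (5) along $\mathcal R$, and then use (13), (14) and $\mu=\varepsilon a\eta$:
$$\begin{aligned}\frac{\mathcal RV}{aV}&=(A+1)\langle c,z\rangle-\frac{AH+\mathcal RH}{1-aH/M}+\frac{(A+2)\varepsilon\eta b}{1+\mu b}\\&\le\eta\Big(-1+\varepsilon\big((A+1)CaN(z)+A+2\big)\Big)<0.\end{aligned}$$
This contradicts (12). Hence $\bar\eta=0$. ∎

**Proof of Theorem 2.** By Lemmas 9 and 1, the loss tends to zero and $F(\hat\theta)$ converges. By Lemma 10 and (5), its limit is $\bar v\in B$. Also $\chi E\to1$, so $\pi\to\bar\gamma=\gamma(\bar v)>0$.

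If $\bar\gamma<\gamma^\star$, then Lemma 8 fails for any $\gamma_0\in(\bar\gamma,\gamma^\star)$. Hence $\gamma(\bar v)=\gamma^\star$. This forces $N(\bar v)=1$, and so $w/N(w)\to\bar v$.

Finally, let $\mathcal T$ be the symmetric trilinear map with $\mathcal T(\theta,\theta,\theta)=F(\theta)$. Equal layers remain equal under its gradient flow, and each follows the gradient flow of $F$ at one third of the speed. So $\mathcal T$ has the same implicit bias. Its initial predictor is $\alpha^3G(\xi^0)=0$. ∎
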